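\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\V{\mathcal{L}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rall}{R_{\rm all}}
\newcommand{\Reach}{R_{\rm each}}

\title{\textbf{Loss-Agnostic Dimension Reduction in Supervised Learning: The Price of Not Knowing the Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

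\begin{document}
\maketitle

\begin{abstract}
The best low-dimensional summary of the predictors depends on the loss, yet a representation is often fixed before the loss is known. We study the regret of one linear reduction of dimension $kd$ against the best $d$-dimensional reduction tailored to each loss, with no assumption on the predictor distribution or the link. For a response with $M$ classes, a single reduction has regret $O(M\log(k)/k)$ simultaneously for all losses with values in $[0,1]$, whereas the standard information argument gives order $k^{-1/2}$. For two classes, the worst-case order is exactly $k^{-2}$. If the reduction may be randomized and each loss is assessed in expectation, we determine the worst-case regret up to logarithmic factors. It is $\{\min(M,k)\}^{1/2}/k$ when $M\ge\log k$, and $1/k$ for a response in $[0,1]$ under bounded Lipschitz losses. The lower bounds require $d\ge2$ and hold with Gaussian predictors. For fixed $M$, and against rules of bounded combinatorial complexity, the $O(M\log(k)/k)$ guarantee can be attained from polynomially many observations.
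\end{abstract}

\section{Introduction}\label{sec:intro}

Sufficient dimension reduction aims to compress predictors $X\in\R^p$ once, before deciding how a response $Y$ will be predicted \citep{li1991}. Exact sufficiency is a strong requirement. \citet{yu2026} therefore proposed \textit{predictive order determination} (POD), which counts the coordinates needed to minimize prediction risk. They showed that this count changes with the loss. This raises a basic question. If a few directions predict well under each loss, must a few directions predict well under all losses, and how many are needed?

\subsection{Motivating examples}

\begin{example}[Unknown misclassification costs]
A risk model is used for screening, where missed cases are costly, and for surgery, where false alarms are costly. The directions that separate low-risk patients may differ from those that separate high-risk patients. With $M$ diagnoses and several treatments, each cost matrix has its own best reduction.
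\end{example}

\begin{example}[Means and quantiles]
For a bounded real response, squared, Huber, and quantile losses target different functionals, and hence different subspaces \citep{luo2014}. A shared representation should serve users who choose any of them.
\end{example}

\begin{example}[Ordered coordinates]
POD examines the leading coordinates of a representation and takes their ordering as given. Using one representation under several losses requires an ordering whose short prefixes are good for all of them.
\end{example}

\subsection{Limitations of existing arguments}

The central subspace serves every loss, but it can be all of $\R^p$ even when each loss is nearly optimized in two dimensions. One can instead keep a reduction for each loss in an $\varepsilon$-net. With three or more classes and arbitrary action sets, such a net has superpolynomial size in $1/\varepsilon$.

The general-purpose alternative is an information increment. Add blocks of $d$ directions greedily according to their conditional mutual information with $Y$. Within $k$ steps, no block adds more than $(\log M)/k$. Pinsker's inequality then bounds the regret under every bounded loss by a multiple of $\{(\log M)/k\}^{1/2}$. Accuracy $\varepsilon$ thus costs order $d/\varepsilon^2$ dimensions. This argument makes every remaining block nearly uninformative. It would be enough to predict as well as that block does \textit{on its own}, and we show that this is much cheaper.

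\subsection{Our contributions}

We compare a reduction of dimension $kd$ with the best $d$-dimensional reduction for each loss. Losses take values in $[0,1]$. The response either has $M$ classes, or lies in $[0,1]$ and enters the loss in a Lipschitz way. The joint distribution is otherwise arbitrary.

\begin{itemize}
\item \textbf{A fast rate for all losses at once.} With $M$ classes, one reduction has regret $O(M\log(k)/k)$. For fixed $M$, accuracy $\varepsilon$ costs $O(d\varepsilon^{-1}\log\varepsilon^{-1})$ dimensions. One ordering of directions achieves this for all $d$ and $\varepsilon$, up to logarithmic factors. The regret is $O(k^{-2})$ for two classes and $O(k^{-2/3})$ for a real response.

\item \textbf{Sharp rates for randomized reductions.} We prove a leave-one-out inequality for the comparison of experiments. Together with lower bounds for $d\ge2$, it determines the worst-case expected regret up to logarithmic factors: $\{\min(M,k)\}^{1/2}/k$ for $M\ge\log k$ classes, and $1/k$ for a real response. The same lower bounds show that $k^{-2}$ is exact for two classes, and that the exponent one cannot be improved uniformly over $M$.

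\item \textbf{A finite-sample guarantee.} For a categorical response and competitors of bounded combinatorial complexity, the $O(M\log(k)/k)$ bound is attained from data, with one confidence statement covering all losses. The sample size is polynomial when $M$ is fixed.
\end{itemize}

\subsection{Related literature}

Comparing two sources of information over all bounded losses goes back to \citet{blackwell1953} and \citet{lecam1964}. Our regret is a prior-weighted deficiency, which \citet{banerjee2018} use to measure unique information. \citet{nguyen2009} and \citet{duchi2018} characterize when two losses rank all quantizers alike. We bound the cost of serving losses that disagree. \citet{hu2026} study a related size question, namely the number of bits in a representation that supports a family of tasks.

The closest work is on omniprediction \citep{gopalan2022}, where one forecast competes with a class of rules under many losses. The constructions through multicalibration \citep{hebert2018} rest on an increment argument like the one above, and their bounds on the number of base rules are of order $\varepsilon^{-2}$ or larger. For a binary response, \citet{gibbs2025} combine rules fitted on a grid of cost thresholds. To our knowledge, no bound of order nearly $\varepsilon^{-1}$ was known for general multiclass losses. \citet{alon2021} obtained a similar quadratic saving in a different problem, realizable boosting, by allowing aggregation rules other than majority votes.

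We borrow several tools. Log-determinant and trace potentials come from online learning \citep{hazan2007,duchi2011}. The passage from a leave-one-out bound to a random selection follows \citet{haussler1994} and \citet{moran2016}. The binary upper bound combines the threshold representation of \citet{schervish1989} with tangent approximation of convex functions \citep{rote1992}.

\subsection{Structure}

Section~\ref{sec:method} defines the regret and gives the selection procedure. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Supplementary Material.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, and $a_+=\max(a,0)$. For a function $f$ and a signed measure $\pi$, let $\ip{f}{\pi}=\int f\,d\pi$. Measures on a finite set are treated as vectors. The letters $c$ and $C$ denote positive universal constants.

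\section{Methodology}\label{sec:method}

\subsection{Predictiveness across losses}

We consider two settings.
\begin{enumerate}
\item[(C)] (\textit{Categorical}) $Y\in[M]$ with $M\ge2$. Every function $[M]\to[0,1]$ is admissible.
\item[(L)] (\textit{Lipschitz}) $Y\in[0,1]$. Every $1$-Lipschitz function $[0,1]\to[0,1]$ is admissible.
\end{enumerate}
We identify a loss $\ell(y,a)$ with the set of functions $\ell(\cdot,a)$ indexed by its actions. A \textit{loss} is any nonempty set $\ell$ of admissible functions that is compact in the supremum norm. It need not be convex or proper.

For a $\sigma$-field $\F$, the \textit{forecast} $P_\F$ is the conditional distribution of $Y$ given $\F$. The smallest risk attainable from $\F$ is
\[
\V(\ell,\F)=\E\,\Lambda_\ell(P_\F),\qquad \Lambda_\ell(\pi)=\min_{f\in\ell}\ip{f}{\pi}.
\]
It does not increase when $\F$ is enlarged. For a random element $V$, write $\V(\ell,V)=\V(\ell,\sigma(V))$. The benchmark at order $d$, and the regret of a matrix $W$, are
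\[
\V_d(\ell)=\inf_{B\in\R^{p\times d}}\V(\ell,B^\top X),\qquad
\Reg_d(\ell,W)=\{\V(\ell,W^\top X)-\V_d(\ell)\}_+ .
\]
Here $B$ may depend on the loss, but $W$ may not. With suprema over all $p$ and all distributions $\mathbb Q$ of $(X,Y)$, define
\begin{align*}
\Rall(d,k)&=\sup_{p,\mathbb Q}\ \inf_{W\in\R^{p\times kd}}\ \sup_\ell\ \Reg_d(\ell,W),\\
\Reach(d,k)&=\sup_{p,\mathbb Q}\ \inf_{\mu}\ \sup_\ell\ \E_{W\sim\mu}\Reg_d(\ell,W),
\end{align*}
where $\mu$ ranges over finitely supported distributions on $\R^{p\times kd}$. The first quantity allows the loss to be chosen after seeing $W$. The second applies when the loss is unknown but does not depend on the random draw. Clearly $\Reach\le\Rall$.

\subsection{Sequential selection of a loss-agnostic reduction}\label{sec:alg}

Consider setting (C) and a family $\mathbb V$ of candidate features. For linear reduction, $\mathbb V=\{B^\top X:B\in\R^{p\times d}\}$. Given $\G\subseteq\F$ and $\eta>0$, we measure what $\F$ adds to the baseline $\G$ by
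\[
J_\eta(\F\mid\G)=\E\log\det\{I+\eta^{-1}\cov(P_\F\mid\G)\}.
\]
Algorithm~\ref{alg} increases this criterion in epochs and resets the baseline after each one. To limit its memory, it rounds forecasts. Let $\delta=k^{-2}$, partition the simplex by a grid of cubes of side $\delta/M$, and let $[\pi]$ be the cell containing $\pi$. The cells are convex and have $\ell_1$-diameter at most $\delta$.

\begin{algorithm}[ht]
\caption{Loss-agnostic forward selection}\label{alg}
\KwIn{Distribution of $(X,Y)$ with $Y\in[M]$; candidate family $\mathbb V$; budget $k\ge2$.}
Let $\F$ be trivial and $r=\lfloor\log_2(k+1)\rfloor-1$.\;
\For{$i=0,\dots,r$}{
Set $\G\leftarrow\sigma([P_\F])$ and then $\F\leftarrow\G$.\;
Set $\eta_i=2^{-i}$ and $\tau_i=2^{-i}M\log(1+2^i/M)$.\;
\While{some $V\in\mathbb V$ has $J_{\eta_i}(\F\vee\sigma(V)\mid\G)>J_{\eta_i}(\F\mid\G)+2\tau_i$}{
Select such a $V$ and set $\F\leftarrow\G\vee\sigma([P_{\F\vee\sigma(V)}])$.\;
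}
}
\KwOut{The selected features and the forecast $P_\F$.}
\end{algorithm}

The algorithm never refers to a loss. It works because of a dichotomy. Fix any competitor, and consider the difference in loss between its action and the baseline action. If the forecast moves substantially in that direction during an epoch, we can choose between the two actions well enough to beat the competitor. If it moves little, the log-determinant is very sensitive to that direction, so the stopping rule limits what the competitor still knows. In each epoch, either the competitor is beaten or a bound on its advantage contracts by a factor of four, up to an additive error.

\section{Theoretical results}\label{sec:theory}

Throughout, $d\ge1$ and $k\ge2$ are integers.

\subsection{One reduction for all losses}

\begin{thm}[Simultaneous regret]\label{thm:all}
\leavevmode
\begin{enumerate}
\item[(i)] In setting (C), Algorithm~\ref{alg} selects at most $k$ features. Its final $\sigma$-field $\F$ satisfies
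\[
\V(\ell,\F)\le\V(\ell,V)+\frac{CM}{k}\log\Big(2+\frac kM\Big)
\]
for every loss $\ell$ and every $V\in\mathbb V$. Hence $\Rall(d,k)\le CMk^{-1}\log(2+k/M)$.
\item[(ii)] In setting (C) with $M=2$, $\Rall(d,k)\le2/k^2$.
\item[(iii)] In setting (L), $\Rall(d,k)\le Ck^{-2/3}$.
\end{enumerate}
\end{thm}

None of our upper bounds uses linearity. They apply equally to subsets of variables or to any family of nonlinear encoders. For linear reductions, part (i) supplies an ordering of the kind that POD takes as input.

\begin{cor}[A common ordering]\label{cor:order}
In setting (C), every distribution admits an orthonormal basis $w_1,\dots,w_p$ such that, for all losses $\ell$ and all $d,m\in[p]$,
\[
\V\big(\ell,(w_1^\top X,\dots,w_m^\top X)\big)\le\V_d(\ell)+\frac{CMd\log^2(2m)}{m}.
\]
\end{cor}

\subsection{A leave-one-out inequality and randomized reductions}

Suppose each of $k$ sources may pick the loss on which it most outperforms all the other sources pooled together. The next result bounds the sum of these advantages. Let
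\[
\Psi_k=\big\{\min(M\log k,\,k)\log M\big\}^{1/2}\ \text{ in setting (C)},\qquad
\Psi_k=\log k\ \text{ in setting (L)}.
\]

\begin{thm}[Leave-one-out inequality]\label{thm:loo}
Let $V_1,\dots,V_k$ be random elements with an arbitrary joint distribution with $Y$, and let $V_{-j}=(V_i)_{i\ne j}$. In settings (C) and (L),
\[
\sum_{j=1}^k\ \sup_\ell\ \{\V(\ell,V_{-j})-\V(\ell,V_j)\}\le C\Psi_k .
\]
\end{thm}

The chain rule for information controls the sum of the \textit{squares} of these terms, which allows a total of order $k^{1/2}$. For fixed $M$, or in setting (L), Theorem~\ref{thm:loo} shows that the total is at most logarithmic in $k$.

\begin{thm}[Expected regret]\label{thm:each}
In settings (C) and (L), $\Reach(d,k)\le C\Psi_k/k$.
\end{thm}

\begin{remark}
Concatenate $s$ independent draws of $W$. By Markov's inequality, each loss then has regret at most $2C\Psi_k/k$ with probability at least $1-2^{-s}$. Any prescribed list of fewer than $2^s$ losses is therefore served at this level by one fixed matrix with $skd$ columns.
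\end{remark}

\subsection{Lower bounds}

\begin{thm}[Unavoidable regret]\label{thm:lower}
Let $d\ge2$. In setting (C),
\[
\Reach(d,k)\ge c\max\big\{k^{-2},\ (M\wedge k)^{1/2}\,k^{-1-20/M}\big\}.
\]
In setting (L), $\Reach(d,k)\ge c/\{k(\log k)^{1/2}\}$. These bounds hold even if $X$ is required to be standard Gaussian.
\end{thm}

The bounds apply to every matrix with $kd$ columns, including those not assembled from loss-specific blocks. Table~\ref{tab} collects the consequences.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case regret for $d\ge2$. The first row is exact up to constants. The other rows omit factors logarithmic in $k$ and $M$, and the second also omits constants depending on $M$.}\label{tab}
\begin{tabular}{llll}
\toprule
Response & Lower bound & Upper bound on $\Reach$ & Upper bound on $\Rall$\\
\midrule
$M=2$ & $k^{-2}$ & $k^{-2}$ & $k^{-2}$\\
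$M$ fixed & $k^{-1-\min(1,20/M)}$ & $k^{-1}$ & $k^{-1}$\\
$M\ge\log k$ & $(M\wedge k)^{1/2}/k$ & $(M\wedge k)^{1/2}/k$ & $(M\wedge k^{1/2})/k$\\
Setting (L) & $k^{-1}$ & $k^{-1}$ & $k^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Estimation from a sample}

Let $\mathcal H$ be a countable class of maps $h:\R^p\to[q]$, each depending on $x$ only through some $B^\top x$ with $B\in\R^{p\times d}$. Assume that, for some $v\ge1$ and every $n\ge2$, the class produces at most $n^v$ labelings of any $n$ points. For example, trees with $q$ leaves and affine splits in $B^\top x$ have $v\le Cpq$. A competitor assigns an action to each value of some $h\in\mathcal H$.

Run Algorithm~\ref{alg} on the empirical distribution of $n\ge2$ independent observations, with $\mathbb V=\{h(X):h\in\mathcal H\}$. This gives a forecast $\widehat P(x)$ that depends on at most $kd$ linear combinations of $x$. Updates and forecasts for configurations absent from the sample are set arbitrarily.

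\begin{thm}[Finite-sample guarantee]\label{thm:sample}
In setting (C), with probability at least $1-\alpha$, every loss $\ell$ satisfies
\[
\E\,\ell\big(Y,\widehat a_\ell(X)\big)\le\inf_{h\in\mathcal H}\V(\ell,h(X))+\frac{CM\log k}{k}
+C\Big\{\frac{kv\log n+qk^{10M}+\log(1/\alpha)}{n}\Big\}^{1/2}.
\]
Here $\widehat a_\ell(x)$ is a function of $\widehat P(x)$ that minimizes the expected loss under $\widehat P(x)$, and the expectation is over a new observation.
\end{thm}

A later user therefore needs no further data and acts on the published forecast. For fixed $M$, this is an omnipredictor of accuracy $\varepsilon$ built from $O(\varepsilon^{-1}\log\varepsilon^{-1})$ base rules.

\section{Concluding remarks}\label{sec:conclusion}

Predictive order depends on the loss, but the dependence is limited. For a fixed number of classes and bounded losses, inflating the dimension by a factor $k$ serves every loss up to an error of nearly $1/k$. For a bounded real response and Lipschitz losses, a randomized reduction achieves the same rate, which is optimal up to logarithmic factors when $d\ge2$.

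Three gaps remain. For fixed $M\ge3$, we locate the exponent of $k$ only between $1$ and $1+\min(1,20/M)$. For $\Rall$, the upper and lower bounds differ by up to about $M^{1/2}$ when $M\ge\log k$. In setting (L), the rate of $\Rall$ is only shown to lie between $k^{-1}$ and $k^{-2/3}$, up to logarithmic factors. In addition, we make no claim of computational efficiency for the search over features. The lower bounds use rapidly oscillating links, so smoothness assumptions might allow faster rates.

{\small
\begin{thebibliography}{99}
\bibitem[Alon et~al.(2021)]{alon2021} Alon, N., Gonen, A., Hazan, E., and Moran, S. (2021). Boosting simple learners. \textit{Proceedings of STOC}.
\bibitem[Banerjee et~al.(2018)]{banerjee2018} Banerjee, P.~K., Olbrich, E., Jost, J., and Rauh, J. (2018). Unique informations and deficiencies. \textit{Proceedings of the Allerton Conference}.
\bibitem[Blackwell(1953)]{blackwell1953} Blackwell, D. (1953). Equivalent comparisons of experiments. \textit{Ann. Math. Statist.}, 24, 265--272.
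\bibitem[Burkholder(1973)]{burkholder1973} Burkholder, D.~L. (1973). Distribution function inequalities for martingales. \textit{Ann. Probab.}, 1, 19--42.
\bibitem[Duchi et~al.(2011)]{duchi2011} Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \textit{J. Mach. Learn. Res.}, 12, 2121--2159.
\bibitem[Duchi et~al.(2018)]{duchi2018} Duchi, J., Khosravi, K., and Ruan, F. (2018). Multiclass classification, information, divergence and surrogate risk. \textit{Ann. Statist.}, 46, 3246--3275.
\bibitem[Gibbs and Tibshirani(2025)]{gibbs2025} Gibbs, I. and Tibshirani, R.~J. (2025). Sample-efficient omniprediction for proper losses. arXiv preprint.
\bibitem[Gopalan et~al.(2022)]{gopalan2022} Gopalan, P., Kalai, A.~T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. \textit{Proceedings of ITCS}.
\bibitem[Haussler et~al.(1994)]{haussler1994} Haussler, D., Littlestone, N., and Warmuth, M.~K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \textit{Inform. Comput.}, 115, 248--292.
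\bibitem[Hazan et~al.(2007)]{hazan2007} Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \textit{Mach. Learn.}, 69, 169--192.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018} H\'ebert-Johnson, \'U., Kim, M.~P., Reingold, O., and Rothblum, G.~N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \textit{Proceedings of ICML}.
\bibitem[Hu et~al.(2026)]{hu2026} Hu, L., Jayant, A., Li, P., Okoroafor, P., and Shetty, A. (2026). Communication complexity of universal features. arXiv:2610.27402.
\bibitem[Le~Cam(1964)]{lecam1964} Le~Cam, L. (1964). Sufficiency and approximate sufficiency. \textit{Ann. Math. Statist.}, 35, 1419--1455.
\bibitem[Li(1991)]{li1991} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{J. Amer. Statist. Assoc.}, 86, 316--327.
\bibitem[Luo et~al.(2014)]{luo2014} Luo, W., Li, B., and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. \textit{Ann. Statist.}, 42, 382--412.
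\bibitem[Moran and Yehudayoff(2016)]{moran2016} Moran, S. and Yehudayoff, A. (2016). Sample compression schemes for VC classes. \textit{J. ACM}, 63, Article 21.
\bibitem[Nguyen et~al.(2009)]{nguyen2009} Nguyen, X., Wainwright, M.~J., and Jordan, M.~I. (2009). On surrogate loss functions and $f$-divergences. \textit{Ann. Statist.}, 37, 876--904.
\bibitem[Rote(1992)]{rote1992} Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \textit{Computing}, 48, 337--361.
\bibitem[Schervish(1989)]{schervish1989} Schervish, M.~J. (1989). A general method for comparing probability assessors. \textit{Ann. Statist.}, 17, 1856--1879.
\bibitem[Vapnik and Chervonenkis(1971)]{vc1971} Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \textit{Theory Probab. Appl.}, 16, 264--280.
\bibitem[Yu et~al.(2026)]{yu2026} Yu, Y., Wang, G., Liu, L., and Zou, C. (2026). Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357.
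\end{thebibliography}}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Preliminaries}\label{sec:prelim}

Replacing a loss by a finite $\varepsilon$-net of itself changes every risk by at most $\varepsilon$. We may therefore prove risk comparisons for finite losses, for which optimal actions can be chosen measurably.

In setting (L), let $m$ be the power of two in $[k,2k)$, and round $Y$ down to a multiple of $1/m$. This changes every risk by at most $1/k$, which is absorbed by the bounds in Theorems~\ref{thm:all} and~\ref{thm:loo}. In their proofs, $Y$ thus takes finitely many values.

Let $\mathcal U$ be the set of differences of two admissible functions. There are a matrix $H$ and a number $\rho$ such that each $u\in\mathcal U$ has a vector $w_u$ with
\begin{equation}\label{eq:embed}
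\ip{u}{\xi}=w_u^\top H\xi\quad\text{for all $\xi$ of total mass zero},\qquad \|w_u\|_2\le\rho .
\end{equation}
In setting (C), take $H=I$ and $\rho^2=M$. In setting (L), the function $y\mapsto\xi([0,y])$ on $[0,1)$ lies in the span of the first $m$ Haar functions. Let $H\xi$ be its coefficient vector. Since $\ip{u}{\xi}=-\int_0^1u'(y)\,\xi([0,y])\,dy$, we may take $\rho=2$.

In setting (L), let $\zeta$ be the coefficient vector of $y\mapsto1\{Y\le y\}$, so that $HP_\F=\E(\zeta\mid\F)$. The coefficient of the constant function is at most one in absolute value. The coefficient indexed by a dyadic interval $I$ satisfies
\begin{equation}\label{eq:haar}
\E\zeta_I^2\le|I|\Pr(Y\in I).
\end{equation}

The following lemma quantifies the gain from postponing a choice between two actions.

\begin{lemma}\label{lem:two}
Let $\G\subseteq\F$, and let $f,f'$ be $\G$-measurable elements of $\ell$. Then
\[
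\E\{\Lambda_\ell(P_\F)\mid\G\}\le\max\{\ip{f}{P_\G},\ip{f'}{P_\G}\}-\tfrac12\E\big\{|\ip{f-f'}{P_\F-P_\G}|\ \big|\ \G\big\}.
\]
\end{lemma}

\begin{proof}
Put $\xi=P_\F-P_\G$. Then $\Lambda_\ell(P_\F)$ is at most the displayed maximum plus
\[
\min\{\ip{f}{\xi},\ip{f'}{\xi}\}=\tfrac12\ip{f+f'}{\xi}-\tfrac12|\ip{f-f'}{\xi}|.
\]
The first term on the right has conditional mean zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}[Proof of parts (i) and (iii)]
In setting (C), $\tr\cov(P_\F\mid\G)\le1$, so $J_\eta\le M\log\{1+1/(M\eta)\}$.

In setting (L), define $J_\eta$ with $HP_\F$ in place of $P_\F$. Hadamard's inequality, Jensen's inequality, and \eqref{eq:haar} give, for $\eta\le1$,
\[
J_\eta\le\sum_j\log(1+\E\zeta_j^2/\eta)\le\log(1+1/\eta)+\sum_{l\ge0}2^l\log(1+4^{-l}/\eta)\le C_0\eta^{-1/2}.
\]
In that setting, run Algorithm~\ref{alg} with $[\pi]=\pi$, $\delta=0$, $\eta_i=2^{-2i/3}$, and $\tau_i=C_02^{-2i/3}$. In both settings, $0\le J_{\eta_i}\le2^i\tau_i$.

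\textit{Step 1: the budget.} Each rounding replaces a $\sigma$-field $\F$ by some $\F'\subseteq\F$ for which $[P_\F]$ is still measurable. The cells are convex, so
\begin{equation}\label{eq:round}
\|P_{\F'}-P_\F\|_1\le\delta .
\end{equation}
If $\G\subseteq\F'$, the conditional covariance given $\G$ drops by a positive semidefinite matrix of trace at most $\delta^2$. Hence $J_{\eta_i}$ drops by at most $\delta^2/\eta_i\le\tau_i$. Each selection therefore raises $J_{\eta_i}$ by more than $\tau_i$. Epoch $i$ makes at most $2^i$ selections, and the total is at most $2^{r+1}-1\le k$.

\textit{Step 2: two inequalities for one epoch.} Fix a loss $\ell$ and a feature $V\in\mathbb V$. Let $f_V$ be an optimal $\sigma(V)$-measurable element of $\ell$, and define
\[
\gamma(\F)=\E\ip{f_V}{P_\F}-\V(\ell,V).
\]
Since $\Lambda_\ell(P_\F)\le\ip{f_V}{P_\F}$, we have $\V(\ell,\F)-\V(\ell,V)\le\gamma(\F)$.

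Let $\G$ be the baseline of epoch $i$ and $\F$ its final $\sigma$-field. Let $f\in\ell$ be optimal for $P_\G$, and put $u=f-f_V$ and $\Sigma=\cov(P_\F\mid\G)$. For each fixed $f'\in\ell$, we have $|\ip{f-f'}{P_\F-P_\G}|\le2$. Lemma~\ref{lem:two} therefore gives
\[
\E\{\Lambda_\ell(P_\F)\mid\G\}\le\ip{f'}{P_\G}-\tfrac14(f-f')^\top\Sigma(f-f').
\]
This holds almost surely for all $f'$ at once, so we may substitute $f'=f_V$. Taking expectations yields
\begin{equation}\label{eq:first}
\V(\ell,\F)-\V(\ell,V)\le\gamma(\G)-\tfrac14\E(u^\top\Sigma u).
\end{equation}

Next let $\xi=P_{\F\vee\sigma(V)}-P_\F$. Because $f$ is $\F$-measurable, $\gamma(\F)=-\E\ip{f_V}{\xi}=\E\ip{u}{\xi}$. Define the $\G$-measurable quantities
\[
S=\eta_iI+H\Sigma H^\top,\quad D=\E(H\xi\xi^\top H^\top\mid\G),\quad
\Delta=\log\det(I+S^{-1/2}DS^{-1/2}).
\]
By orthogonality of martingale increments, $\E\Delta$ is the gain in $J_{\eta_i}$ from adding $V$. The stopping rule gives $\E\Delta\le2\tau_i$.

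On $\{\Delta>\log2\}$, we use $\ip{u}{\xi}\le2\le3\Delta$. On the complement, all eigenvalues of $S^{-1/2}DS^{-1/2}$ are at most one, so $\tr(S^{-1}D)\le2\Delta$. There we use \eqref{eq:embed} in the form
\[
\ip{u}{\xi}\le\tfrac1{16}w_u^\top Sw_u+4(H\xi)^\top S^{-1}H\xi,\qquad
w_u^\top Sw_u\le\eta_i\rho^2+u^\top\Sigma u .
\]
The conditional mean of $(H\xi)^\top S^{-1}H\xi$ given $\G$ is $\tr(S^{-1}D)$. Consequently,
\begin{equation}\label{eq:second}
\gamma(\F)\le\tfrac1{16}\E(u^\top\Sigma u)+\eta_i\rho^2+16\tau_i .
\end{equation}

\textit{Step 3: contraction.} Let $\F_i$ be the final $\sigma$-field of epoch $i$, and let $\F_{-1}$ be trivial. By \eqref{eq:round}, one rounding changes the risk and $\gamma$ by at most $\delta$. There are at most $2k$ roundings, and adding a feature never raises the risk. If $\V(\ell,\F_i)\le\V(\ell,V)$ for some $i\ge0$, the final regret is thus at most $2k\delta\le2/k$.

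Otherwise, \eqref{eq:first} gives $\E(u^\top\Sigma u)\le4\gamma(\G)$ in every epoch. Substituting in \eqref{eq:second},
\[
\gamma(\F_i)\le\tfrac14\gamma(\F_{i-1})+\delta+\eta_i\rho^2+16\tau_i .
\]
Since $\gamma(\F_{-1})\le1$, the final regret is at most
\[
4^{-r-1}+\sum_{i=0}^r4^{i-r}(\delta+\eta_i\rho^2+16\tau_i).
\]
Now $\eta_i\rho^2+16\tau_i$ is at most $C2^{-i}M\log(2+k/M)$ in setting (C), and at most $C2^{-2i/3}$ in setting (L). As $2^r\ge k/4$, both bounds follow. Finally, $\F_r$ is contained in the $\sigma$-field generated by the selected features. For linear reduction, let $W$ concatenate the selected matrices.
\end{proof}

\begin{proof}[Proof of part (ii)]
Code $Y$ as $0$ or $1$, and put $U_V(t)=\E\{\Pr(Y=1\mid V)-t\}_+$. This function is convex, has slopes in $[-1,0]$, and does not decrease when information is added. For any $\varepsilon>0$, there is a finite subfamily of $\mathbb V$ whose pointwise maximum $U$ is within $\varepsilon$ of $\sup_{V\in\mathbb V}U_V$ on $[0,1]$.

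Let $U'$ be the right derivative. The map $t\mapsto t+U'(t)$ is increasing and right-continuous from $[0,1)$ to $[-1,1)$. Split $[-1,1)$ into $k$ equal half-open intervals. Each nonempty preimage is an interval that contains its left endpoint $t_j$. For $t$ in that interval,
\[
U(t)-U(t_j)-U'(t_j)(t-t_j)\le(t-t_j)\{U'(t)-U'(t_j)\}\le k^{-2},
\]
because the two factors sum to at most $2/k$. Select a feature $V_j$ for which $U_{V_j}$ has the same value and right derivative as $U$ at $t_j$. By convexity, $U_{V_j}$ lies above this tangent line. The combined feature $\bar V=(V_j)_j$ therefore satisfies $U_{\bar V}\ge U-k^{-2}$.

For any loss, $\Lambda_\ell$ is a concave function of $\pi=\Pr(Y=1)$ with slopes in $[-1,1]$. It equals an affine function minus $\int(\pi-t)_+\,\nu(dt)$, where $\nu$ is a positive measure of mass at most two. The affine part contributes equally to all risks. Hence the regret is at most $2(k^{-2}+\varepsilon)$.
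\end{proof}

\subsection{Proof of Corollary \ref{cor:order}}

\begin{proof}
For $i\ge1$ and $j\ge0$, take the matrix from Theorem~\ref{thm:all}(i) with budget $2^i$ and order $2^j$. List all their columns in increasing order of $i+j$. Apply Gram--Schmidt, skipping dependent vectors, and complete to a basis if necessary.

The matrices with $i+j\le s$ have at most $s2^{s+1}$ columns in total. Let $s\ge0$ be the largest integer with $s2^{s+1}\le m$, so that $2^s\ge cm/\log(2m)$. Choose $j$ with $d\le2^j<2d$. If $s\le j$, the claimed bound exceeds one for a suitable $C$. Otherwise, the span of $w_1,\dots,w_m$ contains the columns of the matrix with order $2^j$ and budget $2^{s-j}\ge cm/\{2d\log(2m)\}$. Theorem~\ref{thm:all}(i) gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loo}}

Consider any filtration $\F_0\subseteq\dots\subseteq\F_n$ with $n\le k$. Write $P_t=P_{\F_t}$ and $\xi_t=P_t-P_{t-1}$. With $\kappa=1/72$, define
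\[
S_t(u)=\Big(\sum_{s=t+1}^n\ip{u}{\xi_s}^2\Big)^{1/2},\qquad
e_t=\sup_{u\in\mathcal U}\{\ip{u}{\xi_t}-\kappa S_t(u)\}\ge0 .
\]
Thus $e_t$ is the part of the $t$th forecast revision that is not small compared with later revisions.

\begin{lemma}\label{lem:step}
For any loss, the risks $L_t=\V(\ell,\F_t)$ satisfy
\[
L_{t-1}-L_t\le\tfrac14(L_{t-1}-L_n)+\tfrac32\E e_t,\qquad t\in[n].
\]
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be optimal for $P_{t-1}$ and $P_t$, respectively. Put $u=f-f'$ and $h=\E\{|\ip{u}{P_n-P_t}|\mid\F_t\}$. Since $\ip{u}{P_{t-1}}\le0$,
\[
L_{t-1}-L_t=\E\ip{u}{P_t}\le\E\ip{u}{\xi_t}.
\]
Apply Lemma~\ref{lem:two} to $\F_t\subseteq\F_n$. The maximum there equals $\ip{f}{P_t}$, which has mean $L_{t-1}$. Hence $\E h\le2(L_{t-1}-L_n)$.

By Theorem~3.1 of \citet{burkholder1973}, a real martingale started at zero, with final value $N$ and square function $S$, satisfies $\lambda\Pr(S>\lambda)\le3\E|N|$ for all $\lambda>0$. Applied conditionally on $\F_t$, this gives $\Pr\{S_t(u)\le9h\mid\F_t\}\ge2/3$. On that event, $e_t\ge\ip{u}{\xi_t}-h/8$, and the right side is $\F_t$-measurable. Therefore
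\[
\ip{u}{\xi_t}\le h/8+\tfrac32\E(e_t\mid\F_t).
\]
Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{lem:sum}
For every such filtration, $\sum_{t=1}^n\E e_t\le C_1\Psi_k$, where $C_1$ is universal.
\end{lemma}

\begin{proof}
\textit{Setting (C).} Let $Q_t=(Mk^2)^{-1}I+\sum_{s>t}\xi_s\xi_s^\top$. Call $t$ exceptional if $\xi_t^\top Q_t^{-1}\xi_t>\kappa^2$. At any other time,
\[
\ip{u}{\xi_t}\le\kappa(u^\top Q_tu)^{1/2}\le\kappa S_t(u)+1/k,
\]
so $e_t\le1/k$. At an exceptional time, $e_t\le\|\xi_t\|_1$ and $\det Q_{t-1}>(1+\kappa^2)\det Q_t$. Since $\|\xi_s\|_2^2\le2$, we have $\det Q_0/\det Q_n\le(1+2k^3)^M$. Every sample path thus has at most $b=\min(CM\log k,k)$ exceptional times.

By Pinsker's inequality, $\E\|\xi_t\|_1^2$ is at most twice the drop in the conditional entropy of $Y$ at step $t$. Hence $\sum_t\E\|\xi_t\|_1^2\le2\log M$. The Cauchy--Schwarz inequality gives $\sum_t\E e_t\le1+(2b\log M)^{1/2}$.

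\textit{Setting (L).} Put $z_t=H\xi_t$, $A_t=(\sum_{s\ge t}z_sz_s^\top)^{1/2}$, and $\beta_t=z_t^\top A_t^\dagger z_t$, where $\dagger$ denotes the pseudo-inverse. Suppose that $x=\ip{u}{\xi_t}>\kappa S_t(u)$. Since $z_t$ lies in the range of $A_t$,
\[
x^2\le(w_u^\top A_tw_u)\beta_t\le2\|A_tw_u\|_2\,\beta_t\le2\{x+S_t(u)\}\beta_t\le146\,x\beta_t .
\]
It follows that $e_t\le146\beta_t$.

Lemma~10 of \citet{duchi2011} states that $\sum_{t\le n}g_t^\top(G_t^{1/2})^\dagger g_t\le2\tr G_n^{1/2}$ for any vectors $g_t$, where $G_t=\sum_{s\le t}g_sg_s^\top$. Applied in reverse order, it gives
\[
\sum_t\beta_t\le2\tr A_1\le2\sum_j\Big(\sum_tz_{tj}^2\Big)^{1/2}.
\]
By orthogonality of increments, $\E\sum_tz_{tj}^2\le\E\zeta_j^2$. By \eqref{eq:haar} and the Cauchy--Schwarz inequality, each dyadic level contributes at most one to $\sum_j(\E\zeta_j^2)^{1/2}$. Hence $\sum_t\E\beta_t\le2(1+\log_2m)\le C\log k$.
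\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loo}]
Fix losses $\ell_1,\dots,\ell_k$. For a permutation $\pi$ of $[k]$, let $\F_t=\sigma(V_{\pi(1)},\dots,V_{\pi(t)})$. Write $\E_\pi$ for the average over all permutations, and define
\[
a=\frac1k\sum_{j=1}^k\V(\ell_j,V_{-j}),\qquad x_t=a-\E_\pi\V(\ell_{\pi(1)},\F_t),\quad t\in[k].
\]
The sequence $x_t$ is nondecreasing, and the sum to be bounded is $kx_1$.

Let $t\le n\le k$. By symmetry, $\E_\pi\V(\ell_{\pi(t)},\F_n)=a-x_n$. Also $\E_\pi\V(\ell_{\pi(t)},\F_{t-1})\ge a$, since $\F_{t-1}\subseteq\sigma(V_{-\pi(t)})$. Apply Lemma~\ref{lem:step} with loss $\ell_{\pi(t)}$ and horizon $n$, and average over $\pi$. This yields
\[
x_t\le\tfrac14x_n+\tfrac32\E_\pi\E e_t .
\]
The variables $e_t$ do not depend on the loss. Averaging over $t=s,\dots,n$ and using Lemma~\ref{lem:sum}, we obtain
\begin{equation}\label{eq:iterate}
x_s\le\frac14x_n+\frac{3C_1\Psi_k}{2(n-s+1)},\qquad1\le s\le n\le k .
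\end{equation}

Let $G=\max_s(k+1-s)x_s$, attained at $s$. We may assume $G>0$. Take $n=\lfloor(k+1+s)/2\rfloor$, which lies between $s$ and $k$. Both $k+1-n$ and $n-s+1$ are at least $(k+1-s)/2$. Multiplying \eqref{eq:iterate} by $k+1-s$ gives $G\le G/2+3C_1\Psi_k$. Hence $kx_1\le G\le6C_1\Psi_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:each}}

\begin{proof}
The losses form a totally bounded set under the Hausdorff distance induced by the supremum norm, and every risk is $1$-Lipschitz in this distance. Up to an arbitrarily small error, it suffices to treat finitely many losses $\ell$, each compared with one feature $V_\ell=B_\ell^\top X$.

Let $\nu$ be any distribution on these losses, and draw $\ell_0,\dots,\ell_k$ independently from $\nu$. Each supremum in Theorem~\ref{thm:loo} is nonnegative, because constant losses are allowed. That theorem and exchangeability give
\[
\E\big\{\V(\ell_0,(V_{\ell_1},\dots,V_{\ell_k}))-\V(\ell_0,V_{\ell_0})\big\}_+\le\frac{C\Psi_{k+1}}{k+1}.
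\]
So for every $\nu$, some $k$-tuple of features has $\nu$-average regret at most this bound. By the minimax theorem for finite games, one distribution on $k$-tuples achieves the bound in expectation for every loss. Finally, $\Psi_{k+1}\le2\Psi_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first transfer finite examples to Gaussian predictors and arbitrary linear reductions.

\begin{lemma}\label{lem:gauss}
Let $Z$ take finitely many values, and let $S_1,\dots,S_N$ be independent uniform signs, independent of $Z$, with $N\ge8k$. Suppose that a conditional law of $Y$ given $(Z,S)$ and losses $\ell_1,\dots,\ell_N$ satisfy
\[
\V(\ell_j,(Z,S_{-j}))-\V(\ell_j,(Z,S_j))\ge\theta>0,\qquad j\in[N].
\]
Then $\Reach(d,k)\ge\theta/4$ for every $d\ge2$, and this is witnessed by a standard Gaussian $X$.
\end{lemma}

\begin{proof}
Let $X=(X_0,X_{(1)},\dots,X_{(N)})$ be standard Gaussian, with $X_0\in\R$ and $X_{(j)}\in\R^{d-1}$. Realize $Z$ as a function of $X_0$, and set
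\[
S_j=\operatorname{sign}\sin(\omega\|X_{(j)}\|_2^2+\phi_\omega).
\]
By the intermediate value theorem, the phase $\phi_\omega$ can be chosen so that $\E S_j=0$. Generate $Y$ from $(Z,S)$. Then $\V_d(\ell_j)\le\V(\ell_j,(Z,S_j))$.

Given $W\in\R^{p\times kd}$, let $\Pi$ project onto the span of its columns and the axis of $X_0$. Call a block captured if $\Pi_{aa}>1/2$ for each of its coordinates $a$. The diagonal entries of $\Pi$ over all blocks sum to at most $kd$. Hence at most $2kd/(d-1)\le4k$ blocks are captured.

Let $D$ be diagonal, equal to zero on $X_0$ and to an integer on each block. Suppose that this integer is nonzero on some uncaptured block, and pick a coordinate $a$ of that block with $\Pi_{aa}\le1/2$. Let $X'$ be a conditionally independent copy of $X$ given $\Pi X$. The vectors $X-X'$ and $X+X'$ are independent, with covariances $2(I-\Pi)$ and $2(I+\Pi)$. Therefore
\begin{align*}
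\E\big|\E(e^{\mathrm i\omega X^\top DX}\mid\Pi X)\big|^2
&=\E e^{\mathrm i\omega(X-X')^\top D(X+X')}\\
&\le\E e^{-\omega^2(X_a-X_a')^2}\le(1+2\omega^2)^{-1/2}.
\end{align*}

The square wave is an $L_1$-limit of bounded trigonometric polynomials with no constant term. Also, $\omega\|X_{(j)}\|_2^2$ modulo $2\pi$ tends to the uniform law in total variation as $\omega\to\infty$, because $\|X_{(j)}\|_2^2$ has a density. It follows that
\[
\E\Big|\E\Big(\prod_{j\in T}S_j\ \Big|\ \Pi X\Big)\Big|\to0,
\]
uniformly in $W$, for every $T\subseteq[N]$ that contains an uncaptured index.

Let $\G$ be generated by $Z$ and the captured signs. Expand the conditional law of $Y$ given $(Z,S)$ in products of signs. The last display shows that $P_{\sigma(\Pi X)}$ is within $o(1)$ of $\E(P_\G\mid\Pi X)$ in expected total variation. By concavity of $\Lambda_\ell$, for every uncaptured $j$,
\[
\V(\ell_j,W^\top X)\ge\V(\ell_j,\G)-o(1)\ge\V(\ell_j,(Z,S_{-j}))-o(1).
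\]
For large $\omega$, every $W$ thus has regret at least $\theta/2$ on at least half of the losses. Averaging over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Two classes.} Let $N=8k$, let $Z$ be uniform on $[N]$, and put $t_j=(j-1/2)/N$. For $Y\in\{0,1\}$, set $\Pr(Y=1\mid Z,S)=t_Z+S_Z/(2N)$. Let $\ell_j$ consist of the functions $t_j(1-y)$ and $(1-t_j)y$. Then $\Lambda_{\ell_j}(\pi)$ is an affine function minus $|\pi-t_j|/2$. The forecast can fall on both sides of $t_j$ only when $Z=j$. Lemma~\ref{lem:gauss} applies with $\theta=1/(4N^2)$. This proves the bound $ck^{-2}$ for all $M$, and the whole claim for $M<5$.

\textit{At least five classes.} Let $h=\lfloor M/5\rfloor$, let $m$ be the largest power of two not exceeding $h\wedge k$, and let $K=\lceil8k/m\rceil$. Take $Z$ uniform on $[K]$, and $N=Km$ signs $S_{zj}$ indexed by $[K]\times[m]$.

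Choose $\vartheta_1,\dots,\vartheta_K$ in the torus $(\R/2\pi\mathbb Z)^h$ such that
\[
\frac1h\sum_{l=1}^h\{1-\cos(\vartheta_{zl}-\vartheta_{z'l})\}\ge\lambda:=c_0K^{-2/h}\qquad(z\ne z').
\]
Greedy selection succeeds for a small universal $c_0\le1$. Indeed, each chosen point excludes part of a Euclidean ball of radius $\pi(h\lambda/2)^{1/2}$, whose normalized volume is at most $(C\lambda)^{h/2}\le1/K$.

Let $T$ be the $m\times m$ Sylvester--Hadamard matrix and $\sigma=1/(8\sqrt m)$. Put $v=\sigma T(S_{Z1},\dots,S_{Zm})^\top$, and let $\bar v$ be $v$ with its entries clipped to $[-1,1]$. The response takes values in the disjoint union of $[h]\times[3]$ and $[m]\times\{\pm1\}$, which has at most $M$ points. Given $(Z,S)$, let
\[
\Pr\{Y=(l,b)\}=\frac{1+\cos(\vartheta_{Zl}-2\pi b/3)}{6h},\qquad
\Pr\{Y=(i,s)\}=\frac{1+s\bar v_i}{4m}.
\]
Define $g_z(l,b)=2\cos(\vartheta_{zl}-2\pi b/3)-1$ and $f_j(i,s)=sT_{ij}$, each extended by zero to the other part. Direct calculation gives
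\[
\E(g_z\mid Z,S)=\frac1{2h}\sum_l\{\cos(\vartheta_{zl}-\vartheta_{Zl})-1\},\qquad
\E(f_j\mid Z,S)=\frac{\sigma S_{Zj}-\epsilon_j}{2},
\]
where $\epsilon=T^\top(v-\bar v)/m$. The first expectation is zero when $Z=z$ and at most $-\lambda/2$ otherwise. The second is at most $1/2$ in absolute value.

The variables $\epsilon_j$ are identically distributed. To see this, index $T$ by binary vectors, so that $T_{ij}=(-1)^{i\cdot j}$. Translating the indices of the signs by $j_0$ multiplies $v_i$ by $T_{ij_0}$. Since clipping is odd, this translates the indices of $\epsilon$ by $j_0$. Moreover,
\[
\sum_j\E\epsilon_j^2=\frac1m\E\|v-\bar v\|_2^2\le\max_i\E v_i^4\le3\sigma^4m^2 .
\]
Hence $\E|\epsilon_j|\le\sqrt{3m}\,\sigma^2\le\sigma/4$. The same holds conditionally on $Z$.

Let $\ell_{zj}$ consist of the constant $1/2$ and the two functions $1/2-(g_z\pm\lambda f_j)/8$. When $Z\ne z$, the constant is optimal whichever signs are known. When $Z=z$, the conditional minimal risk is $1/2$ minus $\lambda/8$ times the absolute conditional mean of $f_j$. That absolute mean averages at least $3\sigma/8$ when $S_{zj}$ is known. It averages at most $\sigma/8$ when only the other signs are known. Lemma~\ref{lem:gauss} therefore applies with
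\[
\theta=\frac{\lambda\sigma}{32K}\ge c\,\frac{\sqrt m}{k}(9k)^{-2/h}\ge c'(M\wedge k)^{1/2}k^{-1-20/M},
\]
where we used $K\le9k/m$, $h\ge M/10$, and $m\ge(M\wedge k)/20$.

\textit{Setting (L).} Take $M=\max(5,\lceil\log k\rceil)$ in the last construction, and place the outcomes at distinct points of $\{1/M,\dots,1\}$. After division by $M$, each loss function extends to an admissible function on $[0,1]$. This gives $\theta\ge c/\{k(\log k)^{1/2}\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}

\begin{proof}
The claim is trivial if $M>k$, so assume $M\le k$. The grid then has at most $(Mk^2+1)^M\le k^{4M}$ cells. Algorithm~\ref{alg} stores a state consisting of two cells, so there are at most $N=k^{8M}$ states.

The final state $\widehat s(x)$ is computed by evaluating at most $k$ members of $\mathcal H$ in turn. After each evaluation, the state is updated by a table $[N]\times[q]\to[N]$; the resets between epochs can be absorbed in these tables. Consider all sets $\{(x,y):(s(x),y)\in E\}$, where $s$ is any map of this form and $E\subseteq[N]\times[M]$. On $2n$ points, they induce at most
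\[
(2n)^{kv}\,N^{kNq}\,2^{NM}\le\exp\{C(kv\log n+qk^{10M})\}
\]
subsets. The same bound covers the sets defined through $(h(x),y)$ with $h\in\mathcal H$.

For a family inducing at most $\Gamma$ subsets on $2n$ points, empirical and true probabilities differ uniformly by at most $C\{\log(4\Gamma/\alpha)/n\}^{1/2}$ with probability at least $1-\alpha$ \citep{vc1971}. On this event, the empirical and true laws of $(\widehat s(X),Y)$, and those of each $(h(X),Y)$, are within total variation distance
\[
\varepsilon_n=C\big[\{kv\log n+qk^{10M}+\log(1/\alpha)\}/n\big]^{1/2}.
\]

For every loss, $\widehat a_\ell$ minimizes the empirical risk among functions of $\widehat s$. Apply Theorem~\ref{thm:all}(i) to the empirical distribution. The empirical risk of $\widehat a_\ell$ exceeds that of any function of any $h\in\mathcal H$ by at most $CM\log(k)/k$. Losses lie in $[0,1]$, so passing to true risks adds at most $2\varepsilon_n$.
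\end{proof}

\end{document}
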